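\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Risk}{Risk}

\begin{document}
\title[The Exact Limit of Kernel Depth]{The Exact Limit of Kernel Depth:\\ No Kernel Method Learns Two Neurons}
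\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the distribution-free classification error that kernel models can reach on threshold networks. The kernel may be random, of infinite rank and of any compositional depth, and trained threshold layers may be placed on top of it. We prove that, however many features and training examples are used, the kernel stage is worth at most one layer of parity gates, and that polynomial kernels attain this limit. In particular, no kernel method learns networks of two ReLU neurons in $\R^7$ to error below $1/4$ from any finite number of examples.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

A kernel method fixes a function $K$ before it sees the data, and predicts with a linear combination of the functions $K(x_i,\cdot)$ attached to the training inputs \cite{SHS}. Random feature models use finitely many sampled functions instead \cite{RR}. Both can be made deep by composition, as in the arc-cosine kernels \cite{CS}, the neural tangent kernel \cite{JGH}, and the random-kernel networks of Tian \cite{Tian}. In all of these models the depth is frozen, and only the outermost coefficients are fitted.

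Tian asks how many samples such depth can save, and compares Monte Carlo error bounds at depths one and two for a sampling measure whose atoms are placed according to the target. Behind this lies a more basic question. Can frozen depth, chosen without knowledge of the target, do the work of trained layers? For the standard ReLU kernels on the sphere, depth changes little \cite{BB}, but this says nothing about better designed kernels.

In this paper we answer the question for all kernels at once, in the setting of distribution-free classification. We make no assumption on smoothness, norms, margins or the training algorithm. We show that on a thin random tube, the sign of every kernel expansion looks like the sign of a polynomial whose coefficients depend on irrelevant noise. Near a corner of the decision boundary, polynomials can only compute parities. This determines the best possible error exactly.

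Two lines of earlier work are closest. The first bounds the number of features or examples for a fixed input distribution, mostly under the squared loss \cite{AL,YS,KMS}. When that distribution is fixed, the span of the $K(x_i,\cdot)$ is independent of the target, and dimension arguments apply. Kamath, Montasser and Srebro \cite{KMS} formalized this method and showed that the dimension it measures is bounded in terms of the accuracy and the VC dimension. It therefore gives only a finite lower bound for any fixed architecture. The second line studies dimension complexity, or sign-rank \cite{BES,HHPTZ}. Its results include lower bounds for intersections of two halfspaces in growing dimension \cite{BMT,BJ}, for approximate sign-rank \cite{BHKR}, and for classes learned by gradient descent \cite{Bar}. These concern a finite-dimensional embedding that is fixed in advance. They do not cover kernels of infinite rank, whose features $K(x_i,\cdot)$ move with the task, and whose training inputs may reveal the target to high precision. Handling this dependence is the main difficulty here.

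Our main result, Theorem \ref{thm:main}, concerns targets that are a Boolean function $g$ of $k$ halfspaces, and learners that apply a Boolean function from a class $\cH$ to thresholded kernel expansions. Let $\Risk_{N,n}(g,\cH)$ be the minimax error with $N$ random features and $n$ examples. Let $r(g,\cH)$ be the minimax error on the cube $\{\pm1\}^k$ of $\cH$ applied to parities. In every dimension $d\ge 2k+3$ we prove that
\[
\inf_{N,n}\Risk_{N,n}(g,\cH)=r(g,\cH).
\]
For two ReLU neurons and a linear readout the right side is $1/4$, whereas training the two neurons gives error $O(\log n/n)$. The gap in sample complexity between frozen depth and one trained layer is thus infinite. The formula also gives an exponential separation between one and two trained hidden layers that no kernel can remove. We know of no earlier result that excludes all kernel expansions, at all sample sizes, for a fixed network.

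\textbf{Organization.} Section \ref{sec:2} sets up the model. Section \ref{sec:3} proves the polynomial structure theorem for frozen features, and Section \ref{sec:4} extends it to features attached to the training inputs. Section \ref{sec:5} derives the formula for the risk and the separations.

\section{Kernel Models and Their Risk}\label{sec:2}

We give the learner more power than any actual algorithm has: it is told the task, and it chooses the best coefficients for that task.

\textbf{Settings.} Put $\sgn u=1$ for $u>0$ and $\sgn u=-1$ otherwise. A \emph{kernel model} on $\R^d$ is a pair of Borel maps
\[
\varphi\colon\R^d\to\R^N,\qquad K\colon\R^d\times\R^d\to\R .
\]
The pair may depend, in a jointly measurable way, on a random seed that is independent of the task and the data. Training inputs $x_1,\dots,x_n$ determine the space
\begin{equation}\label{eq:F}
\cF=\spn\{1,\varphi_1,\dots,\varphi_N,K(x_1,\cdot),\dots,K(x_n,\cdot)\}.
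\end{equation}
A random-kernel network \cite{Tian} of any depth, with a sampling measure fixed in advance and $N$ Monte Carlo samples, is a case with $n=0$. By the representer theorem \cite{SHS}, kernel ridge regression and support vector machines are cases with $N=0$.

Fix a nonempty set $\cH$ of maps $\{\pm1\}^J\to\{\pm1\}$. A \emph{predictor} is a function
\[
x\mapsto H(\sgn f_1(x),\dots,\sgn f_J(x)),\qquad H\in\cH,\quad f_1,\dots,f_J\in\cF .
\]
The usual \emph{linear readout} is $J=1$, $\cH=\{\mathrm{id}\}$. Other choices of $\cH$ describe trained threshold networks on top of the kernel.

Fix $k\ge2$ and $g\colon\{\pm1\}^k\to\{\pm1\}$. A \emph{task} consists of affine functions $u_1,\dots,u_k$ and a Borel probability measure $\mathcal D$ on $\R^d$. The label of $x$ is $g(\sgn u_1(x),\dots,\sgn u_k(x))$, and the training inputs are drawn independently from $\mathcal D$. Define
\[
\Risk_{N,n}(g,\cH)=\inf_{\text{models}}\ \sup_{\text{tasks}}\ \E\inf_{\text{predictors}}\mathcal D\{x:\text{the predictor mislabels }x\}.
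\]
The innermost infimum can be restricted to rational coefficients, so it is measurable. A \emph{parity} is a function $\chi(v)=\pm\prod_{i\in S}v_i$ on $\{\pm1\}^k$, where $S$ may be empty. With $\pi$ ranging over probability measures on the cube, define
\begin{equation}\label{eq:r}
r(g,\cH)=\max_\pi\ \min_{H\in\cH,\ \chi_1,\dots,\chi_J}\pi\{v:H(\chi_1(v),\dots,\chi_J(v))\neq g(v)\}.
\end{equation}

\textbf{Conventions.} Gaussian vectors and matrices are standard unless stated otherwise. Choices from Borel sets that depend on parameters are made universally measurable by the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}. A statement holds with probability at least $p$ if it holds on a measurable event of that probability.

A family of laws $\Prob_\alpha$ is \emph{dominated} by a family $\Prob'_\alpha$ if for every $\epsilon>0$ there is $\delta>0$ such that $\Prob'_\alpha(A)\le\delta$ implies $\Prob_\alpha(A)\le\epsilon$, for all $\alpha$ and $A$. We need this in only one situation. Conditionally on some common variables, both laws are nondegenerate Gaussians, and their means, covariances and inverse covariances are bounded in probability, uniformly in $\alpha$. Domination then follows by comparing densities on a large ball.

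\section{Frozen Features on a Slice: A Polynomial Structure Theorem}\label{sec:3}

Fix a probability measure $P$ on $\R^k$ with a density and bounded support. Put
\[
X=[0,1]\times\R^k,\qquad Q=dt\otimes P,
\]
and write $x=(t,z)$. We identify $\ell=(a,b)\in\R^{2k}$ with the line $t\mapsto(t,a+tb)$. The \emph{tube} of width $s>0$ around $\ell$ is the map
\[
\tau_{\ell,s}(t,z)=(t,a+tb+sz).
\]
Our aim is to show that any finite-dimensional space of functions, seen through a typical thin tube, is piecewise polynomial in $z$ up to positive factors.

The idea is to keep a tuple of functions that are linearly independent along the axis of the tube. A further function is either in their span along almost every nearby line, which forces it to be polynomial, or it enlarges the tuple on a thinner tube. The second case cannot recur often. Counting bad scales in this way is familiar from quantitative differentiation \cite{CKN}.

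For measurable $G\colon X\to[-1,1]$ put $G^\sharp(\ell)=\int_0^1G(t,a+tb)\,dt$. Part (a) below is the classical half-derivative gain of the X-ray transform \cite{Nat}. Part (b) uses the principle that integer-valued functions with this much regularity are constant \cite{Bre}.

\begin{lem}\label{lem:xray}
\textup{(a)} For $r\ge1$ and $|h|\le1$,
\[
\int_{|\ell|\le r}|G^\sharp(\ell+h)-G^\sharp(\ell)|^2\,d\ell\le C_r|h|,
\]
with $C_r$ independent of $G$. For fixed $G$ the integral is $o(|h|)$ as $h\to0$.

\textup{(b)} If $\kappa>0$ and $G^\sharp\in\{0\}\cup[\kappa,1]$ a.e., then $G^\sharp=0$ a.e. or $G^\sharp\ge\kappa$ a.e.
\end{lem}

\begin{proof}
(a) We may set $G=0$ for $|z|>2r+2$. Write $h=(h_0,h_1)$, and let $\hat G$ be the Fourier transform in $z$. The Fourier transform in $a$ of the difference is
\[
\int_0^1e^{itb\cdot\xi}\bigl(e^{i(h_0+th_1)\cdot\xi}-1\bigr)\hat G(t,\xi)\,dt .
\]
Averaging its squared modulus over Gaussian $b$ gives a quadratic form with kernel $e^{-(t-t')^2|\xi|^2/2}$. This kernel has norm at most $\sqrt{2\pi}/|\xi|$ on $L^2[0,1]$. The Gaussian density is bounded below on $|b|\le r$, so by Plancherel the integral in (a) is at most
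\[
C'_r|h|\iint\min\Bigl\{|h||\xi|,\frac1{|h||\xi|}\Bigr\}|\hat G(t,\xi)|^2\,d\xi\,dt .
\]
Both claims follow, the second by dominated convergence.

(b) Let $u$ be the indicator of $\{G^\sharp>0\}$. By (a), $\int_{|\ell|\le r}|u(\ell+h)-u(\ell)|\,d\ell=o(|h|)$ for every $r$. Split a fixed $h$ into $j$ equal steps and let $j\to\infty$. This gives $u(\cdot+h)=u$ a.e., so $u$ is a.e. constant.
\end{proof}

Let $\ell_1,\ell_2,\dots$ be independent Gaussian lines, and let $0<\rho\le1/2$. Put $\tau_0=\mathrm{id}$ and
\begin{equation}\label{eq:chain}
\tau_j=\tau_{\ell_1,\rho}\circ\dots\circ\tau_{\ell_j,\rho}.
\end{equation}
This is the tube of width $\rho^j$ around $\sum_{i\le j}\rho^{i-1}\ell_i$.

\begin{lem}\label{lem:chain}
There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that the following holds. Let $i<j$, and let $G\colon X\to[-1,1]$ be determined by $\ell_1,\dots,\ell_i$. Let $z$ be independent of the lines, and either Gaussian or distributed as $P$. Then
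\[
\E\Bigl|\int_0^1G(\tau_j(t,z))\,dt-(G\circ\tau_i)^\sharp(\ell_{i+1})\Bigr|\le\omega(\rho).
\]
\end{lem}

\begin{proof}
The integral equals $(G\circ\tau_i)^\sharp(\ell_{i+1}+h)$, where
\[
h=\sum_{i'=i+2}^j\rho^{i'-i-1}\ell_{i'}+(\rho^{j-i}z,0).
\]
Here $h$ is independent of $\ell_1,\dots,\ell_{i+1}$, and $\E|h|=O(\rho)$. Apply Lemma \ref{lem:xray}(a) on a ball that contains $\ell_{i+1}$ with high probability.
\end{proof}

The next lemma is a form of Fr\'echet's characterization of polynomials \cite{Fre}.

\begin{lem}\label{lem:frechet}
Let $t_1,\dots,t_m\ne t_0$, and let $Y_0,\dots,Y_m\colon\R^k\to\R$ be measurable. If $Y_0(a+t_0b)=\sum_{i=1}^mY_i(a+t_ib)$ for a.e. $(a,b)$, then $Y_0$ agrees a.e. with a polynomial of degree less than $m$.
\end{lem}

\begin{proof}
Translating $(a,b)$ by $(-t_ih_i,h_i)/(t_0-t_i)$ fixes $a+t_ib$ and moves $a+t_0b$ by $h_i$. Taking these $m$ differences gives $\Delta_{h_1}\cdots\Delta_{h_m}Y_0=0$ a.e., for all $h_1,\dots,h_m$. In particular,
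\[
\sum_{i=0}^m(-1)^i\binom miY_0(z+ih)=0\quad\text{for a.e. }(z,h).
\]
Given $r$, choose $A$ so that $\{|z|\le r+m:|Y_0(z)|>A\}$ has less than $1/m$ of the volume of the unit ball. For a.e. $z$ with $|z|\le r$, some $|h|\le1$ satisfies the identity and has $|Y_0(z+ih)|\le A$ for $1\le i\le m$. Hence $|Y_0(z)|\le2^mA$, and $Y_0$ is locally bounded. The vanishing of its differences now implies that all its distributional derivatives of order $m$ vanish.
\end{proof}

Let $S_m=S^{m-1}\cup\{0\}\subset\R^m$. A \emph{frame of order $m$} is a measurable map $w\colon X\to S_m$. Its Gram matrices on $X$ and on a line are
\[
\Gamma(w)=\int ww^{\mathsf T}dQ,\qquad\Gamma(w,\ell)=(ww^{\mathsf T})^\sharp(\ell).
\]
Fix a dense sequence $(\psi_i)$ in the unit ball of $C([0,1]\times S_m)$. With $z,z'$ independent and Gaussian, put
\[
\osc(w)=\sum_{i\ge1}2^{-i}\,\E\Bigl|\int_0^1\bigl[\psi_i(t,w(t,z))-\psi_i(t,w(t,z'))\bigr]dt\Bigr| .
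\]
This measures how much the law of $(t,w)$ depends on $z$. For $u\colon X\to\R$ define the frame of order $m+1$
\[
w\oplus u=\frac{(w,|w|u)}{\sqrt{1+u^2}}.
\]
For $y,y'\in\R^2$ write $y\approx_\epsilon y'$ if both are nonzero and $\bigl|y/|y|-y'/|y'|\bigr|<\epsilon$.

\begin{lem}\label{lem:dich}
For $m\ge1$ and $\kappa,\epsilon\in(0,1)$ there are $\delta\in(0,1)$ and a finite Borel partition $\cC$ of $[0,1]\times S^{m-1}$ with the following property. Let $w$ be a frame of order $m$ with $\osc(w)\le\delta$ and $\Gamma(w)\ge\kappa I$. Define its cells by
\[
E_C=\{(t,z):(t,w(t,z))\in C\},\qquad C\in\cC .
\]
If $u=(u_1,u_2)\colon X\to\R^2$ is measurable and nonzero a.e., then one of the following holds.
\begin{enumerate}
\item[(i)] There are cells $E_C$ of total $Q$-measure at least $\kappa/4$, and polynomial maps $p_C\colon\R^k\to\R^2$ of degree less than $m$, such that, summing over these cells,
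\[
\sum_CQ\{(t,z)\in E_C:u(t,z)\not\approx_\epsilon p_C(z)\}\le\epsilon\kappa/4 .
\]
\item[(ii)] There are $s>0$ and $i\in\{1,2\}$ such that a Gaussian line $\ell$ satisfies $\Gamma(w\oplus su_i,\ell)\ge\delta I$ with probability at least $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Otherwise there are counterexamples $(w^j,u^j)$ for numbers $\delta_j\to0$ and partitions $\cC_j$ whose mesh tends to zero.

We use the Young measure theorem \cite{Ball}. Given measurable maps $v^j$ from $X$ to a compact metric space, there are probability measures $\mu_x$ such that, along a subsequence, $\psi(v^j)\to\int\psi\,d\mu_x$ weak-$*$ in $L^\infty(X)$ for every continuous $\psi$. For each absolutely continuous probability measure $\Lambda$ on $X$, the law of $(x,v^j(x))$ then converges weakly to $\Lambda(dx)\mu_x$.

\emph{Step 1: the limit.} Apply this to $w^j$. Since $\osc(w^j)\to0$, the limiting law of $(t,w)$ given $z$ is the same measure $\nu$ for a.e. $z$. It satisfies
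\begin{equation}\label{eq:gram}
\int ww^{\mathsf T}d\nu\ge\kappa I .
\end{equation}
From now on let $\Lambda$ be the law of $(t,a+tb)$ for uniform $t$ and Gaussian $\ell$. Then $\Lambda\{w^j\ne0\}\to\nu\{w\ne0\}\ge\kappa$. For large $j$ we can thus choose $s_j>0$ such that $y^j=s_j|w^j|u^j$ satisfies
\begin{equation}\label{eq:quant}
\Lambda\{\|y^j\|_\infty>1\}\le\kappa/2\le\Lambda\{\|y^j\|_\infty\ge1\},
\end{equation}
where $\|\cdot\|_\infty$ is the maximum norm on $\R^2$. Let $\mu_x$ be a Young measure of $(w^j,y^j)$ on $S_m\times[-\infty,\infty]^2$. In the limit, $w=0$ implies $y=0$.

Fix $i\in\{1,2\}$. The expression $w\oplus y_i$ extends continuously to $y_i=\pm\infty$, with value $(0,\pm|w|)$. The matrices $\Gamma(w^j\oplus y^j_i,\ell)$ converge weakly, as functions of $\ell$, to the Gram matrix of $w\oplus y_i$ under $dt\,\mu_{(t,a+tb)}$. By Lemma \ref{lem:xray}(a) and the Kolmogorov--Riesz theorem, they converge in $L^2_{\rm loc}$. Since (ii) fails, the limit is singular for a.e. $\ell$. Let $(c,c')\in\R^m\times\R$ be a nonzero vector in its kernel.

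\emph{Step 2: $y$ is finite.} Put $G(x)=\mu_x\{|y_i|=\infty\}$. If $G^\sharp(\ell)>0$, then $c'=0$. Hence $c\cdot w=0$ wherever $y_i$ is finite on this line, and \eqref{eq:gram} gives
\[
\kappa|c|^2\le\int(c\cdot w)^2d\nu\le|c|^2G^\sharp(\ell).
\]
Thus $G^\sharp\in\{0\}\cup[\kappa,1]$ a.e. But $\E G^\sharp(\ell)=\int G\,d\Lambda\le\kappa/2$ by \eqref{eq:quant}. Lemma \ref{lem:xray}(b) shows that $G=0$ a.e.

\emph{Step 3: $y$ is polynomial.} By \eqref{eq:gram} we now have $c'\ne0$. So on almost every line, $y=\Phi(\ell)w$ for a unique $2\times m$ matrix $\Phi(\ell)$. In particular $y$ is almost surely a measurable function $Y(t,z,w)$, and for $\nu$-a.e. $(t,w)$,
\begin{equation}\label{eq:lin}
Y(t,a+tb,w)=\Phi(a,b)w\quad\text{for a.e. }(a,b).
\end{equation}
Let $(t_0,w_0)$ satisfy \eqref{eq:lin}. By \eqref{eq:gram}, there are $m$ further such pairs $(t_i,w_i)$ with $t_i\ne t_0$ and with $w_1,\dots,w_m$ a basis. Expand $w_0$ in this basis and apply Lemma \ref{lem:frechet}. It follows that, for $\nu$-a.e. $(t,w)$, the map $Y(t,\cdot,w)$ agrees a.e. with a polynomial map $p_{t,w}$ of degree less than $m$.

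By \eqref{eq:quant}, $y$ is not almost surely zero. So $\Phi\ne0$ on a set of positive measure. For a.e. $\ell$, \eqref{eq:lin} shows that $\Phi(\ell)w=0$ for $\nu$-a.e. $(t,w)$ with $p_{t,w}=0$. Testing \eqref{eq:gram} on a nonzero row of such a $\Phi(\ell)$ gives
\[
\nu\{w\ne0,\ p_{t,w}\ne0\}\ge\kappa .
\]

\emph{Step 4: return to the sequence.} By Lusin's theorem, the last set contains a compact set $A$ with $\nu(A)\ge\kappa/2$ on which $p_{t,w}$ is continuous. Extend $p$ continuously from $A$ to $[0,1]\times S^{m-1}$. Choose a relatively open $O\supset A$ with $\nu(\overline O\setminus A)\le\epsilon\kappa/8$. Select the sets $C\in\cC_j$ that meet $O$, and let $p_C$ be the value of $p$ at a point of $C$. The total measure of the selected cells has lower limit at least $\nu(O)\ge\kappa/2$.

Let $Z_j$ be the set of $(t,z,w,y)$ such that $(t,w)$ lies in a selected $C$ and $y\approx_\epsilon p_C(z)$ fails. The relation $\approx_\epsilon$ is open. Hence every point of $Z_\infty=\bigcap_j\overline{\bigcup_{j'\ge j}Z_{j'}}$ has $(t,w)\in\overline O$ and $y\not\approx_\epsilon p_{t,w}(z)$. On $A$ we have $y=p_{t,w}(z)\ne0$ almost surely, because $P$ has a density. So $Z_\infty$ has measure at most $\epsilon\kappa/8$ under $Q(dx)\mu_x$. By the portmanteau theorem, (i) holds for large $j$. This is a contradiction.
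\end{proof}

A finite partition $\cP$ of $X$ is said to \emph{$(D,\epsilon)$-resolve} a map $f\colon X\to\R^2$ if there are polynomial maps $p_E\colon\R^k\to\R^2$ of degree at most $D$ such that
\[
\sum_{E\in\cP}Q\{(t,z)\in E:f(t,z)\not\approx_\epsilon p_E(z)\}\le\epsilon .
\]

\begin{thm}[Structure of frozen features]\label{thm:frozen}
For every $N$ and $\epsilon\in(0,1)$ there are integers $T,M$ and a number $\rho_0>0$ such that the following holds for $\rho\le\rho_0$. Let $V$ be spanned by $1$ and $N$ Borel functions on $X$. There are partitions $\cP_1,\dots,\cP_T$ of $X$, each with at most $M$ parts, such that:
\begin{enumerate}
\item[(a)] $\cP_j$ is determined by the spanning functions and $\ell_1,\dots,\ell_{j-1}$;
\item[(b)] if $j$ is uniform in $\{1,\dots,T\}$, then with probability at least $1-\epsilon$ the partition $\tau_j^{-1}\cP_j$ $(N,\epsilon)$-resolves $f\circ\tau_j$ for every $f\in V^2$ that is nonzero a.e.
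\end{enumerate}
\end{thm}

\begin{proof}
Put $\kappa_1=\epsilon/2$. For $m=1,\dots,N+1$, take $\delta_m$ and $\cC_m$ from Lemma \ref{lem:dich} with parameters $(m,\kappa_m,\epsilon/2)$, and put $\kappa_{m+1}=\delta_m/2$. Let $\delta=\min\delta_m$ and $L=\lceil4/\min\kappa_m\rceil$.

\emph{The construction.} A \emph{node} of order $m$ is a pair $(E,F)$ with $E\subset X$ and $F=(1,f_2,\dots,f_m)\in V^m$. Its frame is $w=1_EF/|F|$, and the cells of this frame partition $E$. An \emph{extension} of the node is a node $(E,(F,f))$ with $f\in V$. A \emph{restriction} is a node $(E',(1))$, where $E'$ is a union of its cells. Nodes carry a generation number, which extensions preserve and restrictions increase by one. Whenever we create a node, we also create all its iterated restrictions up to generation $L$. Nodes created separately are regarded as distinct.

At time $0$ we create $(X,(1))$, of generation $0$. All nodes created at this time are \emph{active}. At each time $j=1,\dots,T$ we ask whether some active node, of order $m$ say, has an extension whose frame $w'$ satisfies
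\[
\Prob_\ell\{\Gamma(w'\circ\tau_j,\ell)\ge\delta_mI\}\ge\delta_m .
\]
If so, we make one \emph{attempt}, by creating one such extension. Its functions are linearly independent, so its order is at most $N+1$. The attempt \emph{succeeds} if $\Gamma(w'\circ\tau_j,\ell_{j+1})\ge\delta_mI$. In that case the newly created nodes become active, and the node that was extended ceases to be active. Otherwise the set of active nodes is unchanged.

Let $\cP_j$ be generated by the cells of all nodes created before time $j$, whether active or not. Then (a) holds.

\emph{The constants.} The nodes that are ever active form a tree. Its depth is at most $(L+1)(N+1)$, and each node has at most one extension and boundedly many restrictions as children. So the number of successes is at most a constant $S$ that does not depend on $V$, $T$ or $\rho$. Given the past, each attempt succeeds with probability at least $\delta$. The expected number of attempts is therefore at most $S/\delta$. Fix $T\ge2S/(\epsilon\delta)$. Then a uniform time has an attempt with probability at most $\epsilon/2$. The number of created nodes is now bounded independently of $V$ and $\rho$, and this gives $M$.

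By Lemma \ref{lem:chain} and Markov's inequality, the following event has probability at least $1-\epsilon/2$ when $\rho$ is small. For all $i<j\le T$ and every frame $w$ created at time $i$,
\begin{equation}\label{eq:good}
\osc(w\circ\tau_j)\le\delta,\qquad\|\Gamma(w\circ\tau_j)-\Gamma(w\circ\tau_i,\ell_{i+1})\|\le\delta/2 .
\end{equation}

\emph{Proof of} (b). Suppose that \eqref{eq:good} holds and that there is no attempt at time $j$. Let $f\in V^2$ be nonzero a.e. Consider a node $(E,(1))$ of generation less than $L$ that is or has been active, with $Q(\tau_j^{-1}E)\ge\kappa_1$. Following its successful extensions, we reach an active node $(E,F)$ of some order $m$. Its frame satisfies $\Gamma(w\circ\tau_j)\ge\kappa_mI$. For $m=1$ this is the assumption on $E$. For $m>1$ it follows from the last success and \eqref{eq:good}.

Apply Lemma \ref{lem:dich} to $w\circ\tau_j$ and $u=(f/|F|)\circ\tau_j$. The frame of the extension $(E,(F,sf_i))$ is $w\oplus(sf_i/|F|)$, so (ii) would have caused an attempt. Hence (i) holds. We obtain polynomials on cells of total measure at least $\kappa_m/4$, and they fail on at most a fraction $\epsilon/2$ of that measure. The remaining cells form a restriction of $(E,F)$ that is or has been active.

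Start with $E=X$ and repeat this step. After at most $L$ rounds, the remainder has measure less than $\kappa_1=\epsilon/2$. The total measure of failure is at most $\epsilon$. Every cell used is a union of parts of $\cP_j$, so (b) follows.
\end{proof}

\section{From Frozen Features to Kernel Expansions}\label{sec:4}

Theorem \ref{thm:frozen} does not apply to \eqref{eq:F}, because the training inputs depend on the tube. To weaken this dependence, we spread the data near a flat of higher dimension. A few inputs then behave like independent points, although all $n$ together may still locate the flat.

There are three steps. We split each kernel expansion into terms that involve at most one training input each and do not cancel much. We resolve every pair of these terms by Theorem \ref{thm:frozen}. Finally, we show that the common refinement of the resulting partitions carries almost no information about $z$.

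Put $q=k+2$ and $d=1+q+k$. Write points of $\R^d$ as $(t,\theta,z)$, and identify $X$ with a subset of the slice $\theta=0$. Let $\Omega=X\times\R^q\times\R^k$, with points $\xi=(t,\zeta,\theta,\eta)$. For a $k\times q$ matrix $B$, let $\mu_B$ be the law on $\Omega$ under which $(t,\zeta)\sim Q$, $\theta$ is an independent Gaussian, and $\eta=B\theta$. Given a tube $\tau=\tau_{(a,b),s}$, the input associated with $\xi$ is
\[
x_\tau(\xi)=(t,\theta,a+tb+s\zeta+\eta).
\]
From now on $B$ is Gaussian and $\mu=\E\mu_B$. A \emph{coplanar sample} consists of independent draws from $\mu_B$ with one common $B$.

\begin{lem}\label{lem:meet}
Draw $\xi\sim\mu_B$, and then draw $B'$ afresh from the conditional law of $B$ given $\xi$. The conditional law of $B'$ given $B$ is absolutely continuous and does not depend on $P$.
\end{lem}

\begin{proof}
We can write $B'=B+(B''-B)\Pi_\theta$, where $B''$ is an independent Gaussian matrix and $\Pi_\theta$ projects onto $\theta^\perp$. For fixed $B$, the map $(\theta,B'')\mapsto B'$ is real analytic on the connected set $\{\theta\ne0\}$. It is onto, since every $k\times q$ matrix has a nonzero kernel. By Sard's theorem it is a submersion somewhere, and hence almost everywhere. So null sets have null preimages.
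\end{proof}

Next we show that a bounded list of functions accounts for almost all the cancellation in an affine space. This is a variant of Clarkson's random sampling argument for hyperplane arrangements \cite{Cla}.

\begin{lem}\label{lem:list}
For every $m$ and $\gamma\in(0,1)$ there is $L$, independent of $P$, with the following property. Every space $\cA=f_0+\spn\{f_1,\dots,f_m\}$ of Borel functions on $X$ contains a set $\cL$ of at most $L$ functions such that
\[
Q\Bigl\{\min_{F\in\cL}|F|>|f|\Bigr\}\le\gamma\quad\text{for every }f\in\cA .
\]
\end{lem}

\begin{proof}
For $c\in\R^{m+1}$ put $f_c=\sum c_if_i$. Given $m+2$ such functions, consider the set where one of them is positive and another is negative. These sets form a family whose VC dimension is bounded in terms of $m$. By the $\epsilon$-net theorem \cite{HW,BEHW}, some set $X_0$ of size bounded in terms of $m$ and $\gamma$ meets every member of measure greater than $\gamma$.

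Put $Ac=(c_0,(f_c(x))_{x\in X_0})$. A nonzero vector in the range of $A$ is \emph{elementary} if its support is minimal. Its support determines it up to a scalar. For each elementary vector with first coordinate $1$, choose a preimage $c$ and put $f_c$ in $\cL$.

Every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own \cite{Roc}. By Carath\'eodory's theorem, $m+1$ terms suffice here. So if $c_0=1$, we can write $c=c^1+\dots+c^{m+2}$, where the last term lies in $\ker A$, with the following properties. The numbers $c^l_0$ are nonnegative and sum to $1$. If $c^l_0>0$, then $f_{c^l}\in c^l_0\cL$. No two of the $f_{c^l}$ have opposite strict signs at a point of $X_0$. Outside a set of measure at most $\gamma$ we therefore have $|f_c|=\sum_l|f_{c^l}|\ge\min_{F\in\cL}|F|$.
\end{proof}

Let $W$ be a space of Borel functions on $X$ of dimension at most $N+1$, and let $(K_\xi)_{\xi\in\Omega}$ be a jointly Borel family of functions on $X$. For a point $\xi$ and a tuple $S$ of points, put
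\[
\cA(\xi\mid S)=K_\xi+W+\spn\{K_{\xi'}:\xi'\in S\}.
\]
The following lemma says that any cancellation achieved by a coplanar sample is also achieved, piecewise, by independent points.

\begin{lem}\label{lem:anchor}
For $n\ge2$ and $\epsilon\in(0,1)$ there are $R,L,C$, depending only on $k,N,n,\epsilon$, with the following property. Let $\xi_1,\dots,\xi_n$ be a coplanar sample, and let $\alpha=(\alpha_1,\dots,\alpha_R)\sim\mu^R$ be independent of it. With probability at least $1-\epsilon$, there is a set $\cL\subset\cA(\xi_1\mid\alpha)$ of at most $L$ functions such that
\[
Q\Bigl\{\min_{F\in\cL}|F|>C|f|\Bigr\}\le\epsilon\quad\text{for every }f\in\cA(\xi_1\mid\xi_2,\dots,\xi_n).
\]
\end{lem}

\begin{proof}
Let $\cL_\gamma(\xi\mid S)$ be the list that Lemma \ref{lem:list} gives for $\cA(\xi\mid S)$, with fixed coefficients for each member. Let $y\sim Q$ be independent of everything else, and put
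\[
e_\gamma(\xi\mid S)=\min\{|F(y)|:F\in\cL_\gamma(\xi\mid S)\}.
\]
If $\mathcal G\subset\cA(\xi\mid S)$ is chosen independently of $y$ and has at most $L'$ members, then
\begin{equation}\label{eq:compare}
\Prob\Bigl\{e_\gamma(\xi\mid S)>\min_{F\in\mathcal G}|F(y)|\Bigr\}\le\gamma L'.
\end{equation}
We also use an elementary fact. If $U,U'\in[0,\infty]$ are conditionally independent and identically distributed given $Z$, then
\begin{equation}\label{eq:rank}
\Prob\bigl\{\Prob(U'\le U\mid U,Z)<\delta\bigr\}\le\delta .
\end{equation}

Now let $S=(\xi_2,\dots,\xi_n)$, $\gamma_0=\epsilon/2$ and $e=e_{\gamma_0}(\xi_1\mid S)$. For any $\delta\in(0,1)$ we will find $R,C,\gamma$ such that
\begin{equation}\label{eq:goal}
\Prob\{e_\gamma(\xi_1\mid\alpha)>Ce\}\le(n+8)\delta .
\end{equation}
For $(n+8)\delta=\epsilon^2/2$, Markov's inequality and the defining property of $\cL_{\gamma_0}(\xi_1\mid S)$ then prove the lemma with $\cL=\cL_\gamma(\xi_1\mid\alpha)$.

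\emph{Step 1: moving to other flats.} A \emph{trial} draws a tuple $S'\sim\mu_B^{n-1}$, where $B$ is the matrix of the given sample. For each $p\in S'$ it then independently draws $B_p$ from the conditional law of the matrix given $p$ alone, and a tuple $S_p\sim\mu_{B_p}^{n-1}$. For a number $\gamma_1$ chosen below, the trial \emph{succeeds} if $e_{\gamma_0}(\xi_1\mid S')\le e$ and
\begin{equation}\label{eq:trial}
e_{\gamma_1}(p\mid S_p)\le e_{\gamma_1}(p\mid\xi_1,S'\setminus p)\quad\text{for every }p\in S'.
\end{equation}
Call $S'$ \emph{typical} if each inequality in \eqref{eq:trial} has conditional probability at least $\delta$ given $S',\xi_1,y$. The two sides of that inequality are independent and identically distributed given $(p,y)$. By \eqref{eq:rank}, $S'$ is typical with probability at least $1-(n-1)\delta$.

Put $U(S')=e_{\gamma_0}(\xi_1\mid S')$ if $S'$ is typical, and $U(S')=\infty$ otherwise. The tuples $S$ and $S'$ are independent and identically distributed given $(B,\xi_1,y)$. So, by \eqref{eq:rank} again, with probability at least $1-n\delta$ we have
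\[
U(S)=e\quad\text{and}\quad\Prob\bigl(U(S')\le e\mid B,\xi_1,S,y\bigr)\ge\delta .
\]
On this event a trial succeeds with conditional probability at least $\delta^n$. Perform $\lceil\delta^{-n}\log(1/\delta)\rceil$ conditionally independent trials. One of them succeeds with probability at least $1-(n+1)\delta$, whatever $\gamma_1$ is.

For $F\in\cL_{\gamma_0}(\xi_1\mid S')$, let $c_p$ be the coefficient of $K_p$ in $F$. If $c_p\ne0$, then $F/c_p\in\cA(p\mid\xi_1,S'\setminus p)$. By \eqref{eq:compare}, we can choose $\gamma_1$ so small that, with probability at least $1-\delta$,
\[
|c_p|\,e_{\gamma_1}(p\mid\xi_1,S'\setminus p)\le|F(y)|
\]
for all trials and all $F$ and $p$. In a successful trial, choose $F\in\cL_{\gamma_0}(\xi_1\mid S')$ and $F_p\in\cL_{\gamma_1}(p\mid S_p)$ of least modulus at $y$. Let $S^*$ be the concatenation of the tuples $S_p$ from all trials. Then
\[
F-\sum_pc_pF_p\in\cA(\xi_1\mid S^*),\qquad\Bigl|F(y)-\sum_pc_pF_p(y)\Bigr|\le ne .
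\]
This function belongs to a family of bounded size that does not depend on $y$. By \eqref{eq:compare}, for small $\gamma_2$,
\[
\Prob\{e_{\gamma_2}(\xi_1\mid S^*)>ne\}\le(n+3)\delta .
\]

\emph{Step 2: making these flats independent.} Consider the conditional law of the array $(B_p,S_p)_p$ given $(B,\xi_1,S)$. By Lemma \ref{lem:meet}, it has a density $h$ with respect to the reference law in which the $B_p$ are independent Gaussians and $S_p\sim\mu_{B_p}^{n-1}$. This density depends only on the matrices, and not on $P$. Choose $h_0$ with $\Prob\{h>h_0\}\le\delta$.

Draw independent arrays from the reference law, and accept each with probability $1_{\{h\le h_0\}}h/h_0$. The first accepted array has the original conditional law, conditioned further on $h\le h_0$. Hence a bounded number of reference arrays, independent of $(B,\xi_1,S)$, can be coupled so that they include the original array with probability at least $1-2\delta$. The coupling does not involve $y$. Let $S^{**}$ consist of all their points. By \eqref{eq:compare}, for small $\gamma_3$,
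\[
\Prob\{e_{\gamma_3}(\xi_1\mid S^{**})>ne\}\le(n+6)\delta .
\]

\emph{Step 3: passing to independent points.} The space $W+\spn\{K_p:p\in S^{**}\}$ has dimension at most a constant $R_0$. Take $R\ge R_0/\delta$, take $\alpha$ independent of all previous variables, and put $\alpha_0=\xi_1$. Given $(S^{**},y)$, the points $\alpha_0,\dots,\alpha_R$ are independent with law $\mu$. Let $F_i=K_{\alpha_i}-v_i$ be the first member of $\cL_{\gamma_3}(\alpha_i\mid S^{**})$ of least modulus at $y$.

Call $i$ \emph{expressible} if there is a linearly independent family $(v_l)_{l\in I}$, with $i\notin I$, such that
\[
v_i=\sum_{l\in I}c_lv_l,\qquad|c_lF_l(y)|\le|F_i(y)|\quad(l\in I).
\]
At most $R_0$ indices are not expressible. To see this, choose among the vectors $v_i/(|F_i(y)|+\beta)$ a basis of their span with maximal volume. By Cramer's rule, all these vectors have coordinates of modulus at most $1$ in this basis. Now let $\beta\downarrow0$ along a sequence on which the index set of the basis is constant.

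By symmetry, $0$ is expressible with probability at least $1-\delta$. In that case
\[
F_0-\sum_{l\in I}c_lF_l=K_{\xi_1}-\sum_{l\in I}c_lK_{\alpha_l}\in\cA(\xi_1\mid\alpha),
\]
and its modulus at $y$ is at most $(R_0+1)|F_0(y)|$. This function is determined by $I$ and by the choice of the $F_i$ from their lists. So it lies in a family of bounded size that does not depend on $y$. A last use of \eqref{eq:compare} gives \eqref{eq:goal} with $C=n(R_0+1)$. None of the constants depends on $P$, $W$ or the family $(K_\xi)$.
\end{proof}

We now show that a sum with little cancellation has the sign of a polynomial, provided that each pair of its terms is resolved.

\begin{lem}\label{lem:sum}
For all $D,n,L,C$ and $\epsilon>0$ there is $\gamma>0$ with the following property. Let $f$ be a Borel function on $X$, let $\cL_1,\dots,\cL_n$ be nonempty sets of at most $L$ Borel functions, and put
\[
\cL_0=\{f-F_1-\dots-F_n:F_i\in\cL_i\},\qquad\cL=\cL_0\cup\dots\cup\cL_n .
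\]
Suppose that $Q\{\min_{F\in\cL_i}|F|>C|f|\}\le\epsilon$ for $1\le i\le n$, and that $\cP$ $(D,\gamma)$-resolves every pair in $\cL^2$. Then there are polynomials $p_E$ of degree at most $(2n+3)D$ such that
\[
\sum_{E\in\cP}Q\{(t,z)\in E:\sgn f(t,z)\ne\sgn p_E(z)\}\le(n+2)\epsilon .
\]
\end{lem}

\begin{proof}
There are at most $L_*=(L^n+nL)^2$ pairs. Fix a norm on the polynomials of degree at most $D$. Its unit sphere is compact, and $P$ has a density and bounded support. Hence there is $A\ge1$ such that every such polynomial satisfies
\begin{equation}\label{eq:remez}
A^{-1}\|p\|\le|p(z)|\le A\|p\|
\end{equation}
outside a set of $P$-measure $\epsilon/(2L_*)$.

Call $x=(t,z)\in E$ \emph{good} if two conditions hold. First, $\min_{F\in\cL_i}|F(x)|\le C|f(x)|$ for $1\le i\le n$. Second, for every pair $(F,F')$, with polynomial map $(p,p')$ on $E$, we have $(F,F')(x)\approx_\gamma(p,p')(z)$, and $p,p'$ satisfy \eqref{eq:remez}. For $\gamma\le\epsilon/L_*$, the other points have total measure at most $(n+2)\epsilon$.

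Put $C'=1+3nA^4C$. Let $x^*$ and $x$ be good points in the same part, and suppose that $|F(x^*)|\le|F'(x^*)|$. If $\gamma\le1/5$, then $|p(z^*)|\le2|p'(z^*)|$, and \eqref{eq:remez} gives $|p(z)|\le2A^4|p'(z)|$. If $\gamma$ is small enough in terms of $A,n,C'$, it follows that $F'(x)$ and $p'(z)$ are nonzero with the same sign, and that
\begin{equation}\label{eq:ratio}
\Bigl|\frac{F(x)}{F'(x)}-\frac{p(z)}{p'(z)}\Bigr|<\frac1{(n+1)C'},\qquad|F(x)|\le3A^4|F'(x)| .
\end{equation}

Fix a good point $x^*$ in each part that has one. For $i\ge1$ choose $F_i\in\cL_i$ of least modulus at $x^*$, and put $F_0=f-F_1-\dots-F_n$. Let $F'$ be one of $F_0,\dots,F_n$ of largest modulus at $x^*$. At every good point of the same part, \eqref{eq:ratio} gives $|F_i|\le3A^4C|f|$ for $i\ge1$. Hence $|F'|\le C'|f|$ there.

Let $(p_i,p_i')$ be the polynomial map of $(F_i,F')$. At these points $f/F'=\sum_{i=0}^nF_i/F'$ has modulus at least $1/C'$. By \eqref{eq:ratio} it has the sign of $\sum_ip_i/p'_i$. So we may take
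\[
p_E=p_0'\Bigl(\prod_{i=0}^np'_i\Bigr)^2\sum_{i=0}^n\frac{p_i}{p_i'}.\qedhere
\]
\end{proof}

Let $\mu_B^\beta$ be defined like $\mu_B$, except that an independent Gaussian of covariance $\beta^2I$ is added to $\eta$. For $\beta>0$, any number of draws from it have nondegenerate Gaussian $\eta$-coordinates, given the other coordinates. Statistics built from pairs of points cannot detect a small $\beta$.

\begin{lem}\label{lem:count}
For all $n$ and $\epsilon>0$ there is $\beta\in(0,1]$ such that, for all measurable $W_{ij}\colon\Omega^2\to[0,1]$,
\[
\Bigl|\E\int\prod_{i<j}W_{ij}(\xi_i,\xi_j)\,d(\mu_B)^n-\E\int\prod_{i<j}W_{ij}(\xi_i,\xi_j)\,d(\mu^\beta_B)^n\Bigr|\le\epsilon .
\]
\end{lem}

\begin{proof}
Draw four points with a common $B$ and with noise levels $\beta_1,\dots,\beta_4\in[0,1]$. Since $q\ge4$, their $\theta$-coordinates are almost surely linearly independent. Their $\eta$-coordinates are then jointly nondegenerate Gaussian. So the four points have a density $h_{\beta_1\beta_2\beta_3\beta_4}$ with respect to $\mu^4$. By Scheff\'e's lemma it depends continuously on the noise levels in $L^1(\mu^4)$.

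The weak regularity lemma \cite{FK}, \cite[Chapter 9]{Lov} gives, for each $\gamma>0$, a decomposition $W_{ij}=W'_{ij}+U_{ij}$. Here $W_{ij}'$ is a $[0,1]$-valued step function on a product partition whose size is bounded in terms of $\gamma$. The remainder has cut norm at most $\gamma$, meaning that
\[
\Bigl|\iint U_{ij}(\xi,\xi')u(\xi)u'(\xi')\,d\mu\,d\mu\Bigr|\le\gamma\quad\text{whenever }|u|,|u'|\le1 .
\]
Write $U=U_{ij}$. By two applications of Cauchy--Schwarz, the expected fourth power of its cut norm with respect to $\mu_B^\beta$ is at most
\[
\int U(\xi_1,\xi_2)U(\xi_3,\xi_2)U(\xi_3,\xi_4)U(\xi_1,\xi_4)\,h_{\beta\beta\beta\beta}\,d\mu^4 .
\]
If the density is replaced by the indicator of a product set, this integral has modulus at most $\gamma$, as we see by fixing $\xi_3$ and $\xi_4$. Such indicators span a dense subspace of $L^1$, and the densities form a compact set. So the integral tends to zero with $\gamma$, uniformly in $U$ and $\beta\in[0,1]$. Replacing one factor at a time, we conclude that for small $\gamma$ the passage from $W_{ij}$ to $W'_{ij}$ changes each expectation in the lemma by at most $\epsilon/3$.

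The product of the $W'_{ij}$ is a combination of boundedly many indicators of product sets, with coefficients in $[0,1]$. It remains to note that
\[
\E|\mu_B^\beta(A)-\mu_B(A)|^2\le\|h_{\beta\beta00}-2h_{\beta000}+h_{0000}\|_{L^1}\to0
\]
as $\beta\to0$, uniformly in the measurable set $A$.
\end{proof}

For $E\subset X$ put $m_E(z)=\int_0^11_E(t,z)\,dt$.

\begin{thm}[Structure of kernel expansions]\label{thm:kernel}
For all $N,n$ and $\epsilon\in(0,1)$ there is $D$, depending only on $k,N,n,\epsilon$, with the following property. For every $P$ there is a random tube $\tau=\tau_{\ell,s}$, in which $\ell$ given $s$ is centered Gaussian with covariance between $I$ and $2I$, that works for every deterministic kernel model in the following sense.

Let $\xi_1,\dots,\xi_n$ be a coplanar sample independent of $\tau$, and let $\cF$ be the space \eqref{eq:F} for $x_i=x_\tau(\xi_i)$. With probability at least $1-\epsilon$ there is a finite partition $\cP$ of $X$ such that
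\begin{equation}\label{eq:indep}
\sum_{E\in\cP}\int|m_E(z)-Q(E)|\,dP(z)\le\epsilon,
\end{equation}
and such that every $f\in\cF$ has polynomials $p_E$ of degree at most $D$ with
\begin{equation}\label{eq:sign}
\sum_{E\in\cP}Q\{(t,z)\in E:\sgn f(\tau(t,z))\ne\sgn p_E(z)\}\le\epsilon .
\end{equation}
\end{thm}

\begin{proof}
We may assume $n\ge2$. Put $\epsilon_1=\epsilon/(4n+8)$, and take $R,L,C$ from Lemma \ref{lem:anchor} with accuracy $\epsilon_1$. Put
\[
D_0=N+R+2,\qquad D=(2n+3)D_0 .
\]
These numbers do not depend on $P$. Take $\gamma$ from Lemma \ref{lem:sum} with parameters $(D_0,n,L,2C,2\epsilon_1)$. The tube will be $\tau=\tau_j$ from \eqref{eq:chain}, with $j$ uniform in $\{1,\dots,T\}$, and with $T$ and $\rho$ chosen below. Draw $\alpha\sim\mu^R$ independently, and call the inputs $\tilde x_l=x_\tau(\alpha_l)$ \emph{anchors}.

\emph{Resolving pairs.} Let $V_0$ be the space of functions on $X$ spanned by $1$, the $\varphi_l$ and the $K(\tilde x_l,\cdot)$. For $i<i'$ put
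\[
V_{ii'}=V_0+\spn\{K(x_i,\cdot),K(x_{i'},\cdot)\}.
\]
Let the \emph{frozen law} be the law under which the inputs and anchors are independent of each other, of $j$ and of the lines, with $t$ uniform and $(\theta,z)$ Gaussian. Under the actual law, condition on $j$, the lines and the coordinates $(t,\zeta,\theta)$. The $z$-coordinates of $x_i$, $x_{i'}$ and the anchors are then jointly nondegenerate Gaussian. Their covariance depends only on the $\theta$-coordinates, and their means are bounded in probability. So the joint law of $j$, the lines, these two inputs and the anchors is dominated by the frozen law, uniformly in $T$ and $\rho$.

Choose $\gamma'\le\min\{\gamma,1/2\}$ so that events in these variables of frozen probability at most $\gamma'$ have actual probability at most $\epsilon/(4n^2)$. Take $T,M,\rho_0$ from Theorem \ref{thm:frozen} with parameters $(D_0,\gamma')$. Let $\cP_{ii'}$ be the partition $\tau_j^{-1}\cP_j$ that it gives for $V_{ii'}$. Let $\cP$ be the common refinement of the $\cP_{ii'}$, which has at most $M'=M^{n^2}$ parts. For $\rho\le\rho_0$, with probability at least $1-\epsilon/4$, the partition $\cP$ $(D_0,\gamma)$-resolves all a.e. nonzero pairs from each space $V_{ii'}\circ\tau$.

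\emph{Proof of \eqref{eq:indep}.} Put
\[
\dep(\cP)=\sum_E\int(m_E-Q(E))^2dP=\sum_E\int m_E^2\,dP-\sum_EQ(E)^2\in[0,1].
\]
Each of the last two sums is the probability that two random points $y,y'$ lie in the same part of $\cP$. In the first they share their $z$-coordinate, and in the second they are independent. Fix $j$, the lines, the anchors, $y$ and $y'$. The indicator that $y,y'$ share a part of $\cP_{ii'}$ is then a function of $(\xi_i,\xi_{i'})$, and the indicator for $\cP$ is the product of these functions. By Lemma \ref{lem:count} there is $\beta>0$, independent of $\rho$, such that drawing the sample from $\mu_B^\beta$ changes $\E\dep(\cP)$ by at most $\epsilon^3/(8M')$.

With this noise, the joint law of $j$, the lines, all $n$ inputs and the anchors is dominated by the frozen law, uniformly in $\rho$. Under the frozen law, condition on the inputs and anchors. Theorem \ref{thm:frozen}(a) and Lemma \ref{lem:chain} then give $\E\dep(\cP)\le2M'\omega(\rho)$. So we can fix $\rho\le\rho_0$, independently of the model, such that $\E\dep(\cP)\le\epsilon^3/(4M')$ under the actual law. The left side of \eqref{eq:indep} is at most $(M'\dep(\cP))^{1/2}$. By Markov's inequality, \eqref{eq:indep} holds with probability at least $1-\epsilon/4$.

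\emph{Proof of \eqref{eq:sign}.} Condition on $\tau$, and apply Lemma \ref{lem:anchor} with
\[
W=\spn\{1,\varphi_1,\dots,\varphi_N\}\circ\tau,\qquad K_\xi=K(x_\tau(\xi),\tau(\cdot)).
\]
With probability at least $1-\epsilon/4$, its conclusion holds with each $\xi_i$ in the role of $\xi_1$. Assume this, together with the two events above.

Let $f\in\cF$, and write $\tilde f=f\circ\tau\in\sum_ic_iK_{\xi_i}+W$. Subtracting a small generic positive constant makes $\tilde f$ nonzero a.e., and changes its sign on a set of $Q$-measure at most $\epsilon/2$. For $c_i\ne0$, let $\cL_i$ be $c_i$ times the list for $\xi_i$. For $c_i=0$, let $\cL_i=\{0\}$. Then
\[
\cL_i\subset c_iK_{\xi_i}+V_0\circ\tau,\qquad Q\Bigl\{\min_{F\in\cL_i}|F|>C|\tilde f|\Bigr\}\le\epsilon_1 .
\]
Add small generic constants to the members of these lists. The inequality then holds with $2C$ and $2\epsilon_1$, and all members of the set $\cL$ in Lemma \ref{lem:sum} are nonzero a.e. Since $\cL_0\subset V_0\circ\tau$, every pair in $\cL^2$ comes from some $V_{ii'}\circ\tau$, and so it is resolved. Lemma \ref{lem:sum} gives polynomials with error at most $2(n+2)\epsilon_1=\epsilon/2$. This proves \eqref{eq:sign}.
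\end{proof}

\section{Depth Separation against Arbitrary Kernels}\label{sec:5}

It remains to choose $P$ so that polynomials can do no better than parities. That polynomials have difficulty with an intersection of halfspaces goes back to Minsky and Papert \cite{MP}. The parity obstruction at a corner is known in real algebraic geometry through the theory of fans \cite{ABR}. We need the following average-case version.

\begin{lem}\label{lem:fan}
For all $D\ge1$ and $\epsilon>0$ there is a probability measure $P$ on $\R^k$, with a density and bounded support, such that
\[
P\{H(\sgn p_1(z),\dots,\sgn p_J(z))\ne g(\sgn z_1,\dots,\sgn z_k)\}\ge r(g,\cH)-\epsilon
\]
for all $H\in\cH$ and all polynomials $p_1,\dots,p_J$ of degree at most $D$.
\end{lem}

\begin{proof}
Let $\pi$ attain the maximum in \eqref{eq:r}. Put $z_i=v_ie^{-\lambda_i}$, where $v\sim\pi$ and $\lambda$ is independent and uniform on $[0,U]^k$. A polynomial has at most $A=\binom{D+k}k$ nonzero terms. The logarithm of the ratio of the moduli of two terms is affine in $\lambda$, with at least one nonzero integer slope. It lies in $[-\log A,\log A]$ with probability at most $2\log A/U$.

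So, outside a set of $\lambda$ of probability at most $JA^2\log A/U$, each nonzero $p_l$ has one term that is larger in modulus than all the others together. For such $\lambda$, each $\sgn p_l$ is a parity of $v$. The same is true if $p_l=0$. The conditional error is then at least $r(g,\cH)$. Take $U$ large.
\end{proof}

\begin{thm}[Exact risk of kernel models]\label{thm:main}
Let $k\ge2$ and $d\ge2k+3$. For all $g$, $\cH$, $N$ and $n$,
\[
r(g,\cH)\le\Risk_{N,n}(g,\cH)\le r(g,\cH)+\frac1{n+1}\binom{d+k}k .
\]
The upper bound holds for the kernel $K(x,x')=(1+\langle x,x'\rangle)^k$.
\end{thm}

\begin{proof}
\emph{Lower bound.} By restricting to a subspace, we may assume $d=2k+3$. Fix $\epsilon_0>0$. We will choose $\epsilon\le\epsilon_0$ in terms of $k,n,\epsilon_0$ alone. Take $D$ from Theorem \ref{thm:kernel}, then $P$ from Lemma \ref{lem:fan}, and then the random tube $\tau=\tau_{(a,b),s}$ for this $P$. With an independent Gaussian $B$, define a random task by
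\[
u_i(t,\theta,z)=(z-a-tb-B\theta)_i,\qquad\mathcal D=\text{the law of }x_\tau(\xi)\text{ for }\xi\sim\mu_B .
\]
The label of $x_\tau(\xi)$ is $g(\sgn\zeta_1,\dots,\sgn\zeta_k)$, and the training inputs come from a coplanar sample.

Fix a deterministic model. Let $\theta_0$ be the $\theta$-coordinate of the test input. Allowing the predictor to depend on $\theta_0$ can only lower its error. Translate $\theta$ by $-\theta_0$. The model is replaced by a translate that depends only on $\theta_0$. The test input becomes $\tau'(y)$ in the slice $\theta=0$, where $y\sim Q$ and $\tau'=\tau_{(a+B\theta_0,b),s}$. The training inputs become
\[
x_{\tau'}\bigl(t_i,\zeta_i,\theta_i-\theta_0,B(\theta_i-\theta_0)\bigr).
\]
This is the setting of Theorem \ref{thm:kernel}, except that, given $(s,B,\theta_0)$, the Gaussian variables $a$ and $\theta_i$ have been shifted by $B\theta_0$ and $-\theta_0$. The shifted law is dominated by the unshifted one, with bounds that depend only on $k$ and $n$. We choose $\epsilon$ so small that the conclusion of Theorem \ref{thm:kernel} holds under the shifted law with probability at least $1-\epsilon_0$.

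On this event, consider any predictor $H(\sgn f_1,\dots,\sgn f_J)$. By \eqref{eq:sign}, outside a set of measure $J\epsilon$ it agrees on each $E\in\cP$ with a predictor built from polynomials of degree at most $D$. Let $Z_E\subset\R^k$ be the set where the latter is wrong. By \eqref{eq:indep} and Lemma \ref{lem:fan}, the error on the slice is at least
\begin{align*}
\sum_E\int_{Z_E}m_E\,dP-J\epsilon&\ge\sum_EQ(E)P(Z_E)-(J+1)\epsilon\\
&\ge r(g,\cH)-(J+2)\epsilon .
\end{align*}
The expected error on the random task is therefore at least $r(g,\cH)-(J+3)\epsilon_0$.

The law of the task does not depend on the model. So we may average over the seed of a random model, and then fix one task for which the same bound holds. Let $\epsilon_0\to0$.

\emph{Upper bound.} Fix a task, and let $\pi$ be the law of $(\sgn u_i(x))_i$. There are $H\in\cH$ and parities with error at most $r(g,\cH)$ under $\pi$. As $c\downarrow0$, the sign of $\pm\prod_{i\in S}(u_i-c)$ converges pointwise to the corresponding parity. So polynomials of degree at most $k$ achieve error arbitrarily close to this value.

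Write $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$, where $\Psi$ lists the $\binom{d+k}k$ suitably weighted monomials. Project the coefficient vector of each polynomial onto the span of $\Psi(x_1),\dots,\Psi(x_n)$. The resulting functions lie in $\cF$, and they agree with the polynomials whenever $\Psi(x)$ lies in this span. Among $n+1$ vectors, at most $\binom{d+k}k$ lie outside the span of the others. By exchangeability, a test input does so with probability at most $\binom{d+k}k/(n+1)$.
\end{proof}

Let $\sigma(u)=\max\{u,0\}$ be the ReLU.

\begin{cor}[Two neurons]\label{cor:two}
Consider the targets $\sgn(\sigma(u)-\sigma(u'))$, with $u,u'$ affine on $\R^7$. For every kernel model with a linear readout, every $N$ and $n$, and every $\epsilon>0$, there are a target and an input distribution for which the expected error is at least $1/4-\epsilon$. The quadratic kernel achieves expected error at most $1/4+36/(n+1)$.
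\end{cor}

\begin{proof}
The target equals $1$ exactly when $u>0$ and $u-u'>0$. So $k=2$ and $g$ is the AND function. The eight parities on $\{\pm1\}^2$ are exactly the functions that take the value $1$ an even number of times. Each of them differs from $g$ somewhere, and for each of the four points one of them differs from $g$ only there. Hence $r(g,\{\mathrm{id}\})=1/4$, and Theorem \ref{thm:main} applies.
\end{proof}

These networks have finite VC dimension. Fitting the two neurons to the training set therefore gives expected error $O(\log n/n)$, uniformly over all input distributions \cite{BEHW}. For every accuracy below $1/4$, one trained hidden layer thus has finite sample complexity, while a frozen kernel of any depth has infinite sample complexity.

One layer higher, the formula gives an exponential separation. For $v\in\{\pm1\}^k$, let $\#v$ be the number of entries equal to $-1$, and put $g_k(v)=(-1)^{\binom{\#v}2}$. Since $g_k$ depends only on $\#v$, its targets are threshold networks with two hidden layers of width $k$.

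\begin{cor}[Depth separation over any kernel]\label{cor:depth}
Let $d\ge2k+3$, and let $\cH_J$ consist of all linear threshold functions of $J$ bits. For all $N$ and $n$,
\begin{align*}
\Risk_{N,n}(g_k,\{\mathrm{id}\})&\ge\frac12-2^{-(k+1)/2},\\
\Risk_{N,n}(g_k,\cH_J)&\ge\frac1{2(J+1)}-2^{-(k+1)/2}.
\end{align*}
Thus one trained hidden threshold layer, with unrestricted weights and on top of any kernel, needs width at least $2^{(k-1)/2}-1$ to make the risk tend to zero.
\end{cor}

\begin{proof}
Take $\pi$ uniform. We have $g_k(v)=\operatorname{Re}((1-i)i^{\#v})$, and every Fourier coefficient of $i^{\#v}$ has modulus $2^{-k/2}$. So $|\hat g_k(S)|\le2^{(1-k)/2}$ for all $S$. This gives the first bound.

For the second we use Bruck's argument \cite{Bru}. Let $g'=\sgn p$, where $p=\sum_Sc_S\prod_{l\in S}v_l$ involves at most $J+1$ sets $S$. After a small change of the constant term, $p$ has no zeros. Then
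\[
\max_S|c_S|\le\E|p|=\sum_Sc_S\,\widehat{g'}(S),
\]
so $|\widehat{g'}(S)|\ge1/(J+1)$ for some $S$. On the other hand, $|\widehat{g'}(S)|\le|\hat g_k(S)|+2\pi\{g'\ne g_k\}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{rem}[Comparison with consistency and with tuned kernels]
The lower bound is a minimax statement, and the hard input distribution depends on $N$ and $n$. It is therefore compatible with the consistency of universal kernels for each fixed distribution. The proof uses compactness and gives no explicit width for the tubes. We also do not claim that the dimension $2k+3$ is the least possible.

It is essential that the model be chosen before the task. In \cite{Tian} the sampling measure contains atoms taken from the target, and with that freedom two ReLU atoms already represent the targets of Corollary \ref{cor:two}. Theorem \ref{thm:main} shows that no amount of frozen composition or sampling can replace such adaptation.
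\end{rem}

\end{document}
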